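# A Short Proof of the Extremum Principles in the Obstacle Problem for von Kármán Equations

Claude

*Autonomous unpublished manuscript*

The theorems of Yau and Gao on a clamped, transversely loaded von Kármán plate above an obstacle are derived from one quadratic identity and the direct method. If the obstacle admits a clamped deflection, the potential energy has a minimizer. An equilibrium with nonnegative gap function is the only minimizer, and it solves the dual problem posed over stresses with nonnegative gap function. We also show that this sign constraint cannot be dropped from the dual problem. The constrained dual problem is always solvable, but its optimal stress is an equilibrium stress only when some equilibrium has nonnegative gap function.

## 1. Introduction

The energy of a von Kármán plate is not convex in general, so an equilibrium need not minimize it. Yau and Gao [12] studied this question in the presence of a rigid obstacle. Their three theorems give existence and uniqueness for the primal problem under a sign condition on a gap function, unique solvability of a dual problem with frozen deflection, and a dual extremum principle in which the deflection also varies. Their proofs use a decomposition of the strain operator, its adjoints, Legendre–Fenchel transforms, and a separate comparison argument for each theorem.

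Duality for this obstacle problem goes back to Bielski and Telega [2]. The gap function and its use as a test of global minimality are due to Gao and Strang [9]. See [8] for plates, and [7] for the later theory based on a mixed functional. For plates without an obstacle, Botelho [4] proved existence by the direct method and obtained a different dual principle through Toland duality. Existence, and uniqueness for small data, in the Airy formulation of the obstacle problem are treated in [5]. An exact expansion of the energy is used in [13] to identify the minimizer of a related plate energy.

In the present paper a single identity, valid for arbitrary displacements and stresses, replaces all three comparison arguments. It is obtained by expanding two squares. One substitution in it gives the primal principle and another gives both dual principles. No mixed functional, Green formula, or duality theorem is needed. Since the identity keeps the quadratic remainder, uniqueness of the minimizer follows without the strict sign condition of [12].

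The ingredients are classical, and the simplification lies in their arrangement. The identity is the two-energies identity of Prager and Synge [11] with the Gao–Strang term added. Its closest convex counterpart is the identity of Apushkinskaya and Repin [1, Theorem 2.1] for the biharmonic obstacle problem. The existence argument is the standard one, as in [4].

Theorems 1–3 below contain the theorems with the same numbers in [12], and their proofs end in Section 5. Section 6 is a supplement. It shows that the hypothesis of the third theorem of [12], taken literally, never holds, and it determines what is true when that hypothesis is imposed as a constraint.

## 2. Free Boundary Value Problem and Its Weak Form

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $h>0$, $f\in L^2(\Omega)$ and $\psi\in H^2(\Omega)$. We assume throughout that
$$\mathcal K=\{z\in H_0^2(\Omega)\mid z\ge\psi\}$$
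is nonempty. This is automatic if $\psi\in H^2_0(\Omega)$, as in [12, (12)]. Concavity of $\psi$ is not needed.

The membrane and bending tensors $C$ and $D$ are bounded, measurable, symmetric, and uniformly positive definite on symmetric matrices. Write $\theta(v)=\frac12(\nabla v+\nabla v^T)$. All integrals are over $\Omega$.

**Problem 1.** Find $u\in[H_0^1(\Omega)]^2$ and $\xi\in\mathcal K$ such that
$$\operatorname{div}\sigma=0,\qquad \mu\ge0,\qquad(\xi-\psi)\mu=0,\tag{1}$$
where
$$\sigma=C\big(\theta(u)+\tfrac12\nabla\xi\otimes\nabla\xi\big),\qquad \mu=\operatorname{div}\operatorname{div}(D\nabla^2\xi)-h\operatorname{div}(\sigma\nabla\xi)-f.$$

For a homogeneous isotropic plate, the first term of $\mu$ is the bending rigidity times $\Delta^2\xi$.

Let $\mathcal L$ be the space of square integrable symmetric $2\times2$ tensor fields. On $[H_0^1(\Omega)]^2$ we have Korn's identity
$$2\int|\theta(v)|^2=\int\big(|\nabla v|^2+(\operatorname{div}v)^2\big).$$
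Hence $\theta$ is injective, with closed range $\mathcal P\subset\mathcal L$, and we may take $p=\theta(v)$ as the unknown in place of $v$. The admissible displacements $\mathbf v=(p,z)$ form the nonempty closed convex set
$$X=\mathcal P\times\mathcal K\subset\mathcal L\times H_0^2(\Omega).$$

A stress is a pair $\mathbf T=(\tau,N)$ in the Hilbert space $\mathcal S=\mathcal L\times\mathcal L$, with norm
$$\|\mathbf T\|^2=\int\big(hC^{-1}\tau:\tau+D^{-1}N:N\big).\tag{2}$$
(Larger spaces are named in [12], but the complementary energy is finite only for square integrable stresses.) The stress produced by $\mathbf v=(p,z)$ is
$$\mathbf S(\mathbf v)=\Big(C\big(p+\tfrac12\nabla z\otimes\nabla z\big),\,-D\nabla^2z\Big).\tag{3}$$
The map $\mathbf S$ is injective: its second component determines $z$, and its first then determines $p$.

For $y\in H^2(\Omega)$ and $\mathbf T\in\mathcal S$, define
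$$R_{y,\mathbf T}(\mathbf v)=\int\big(h\tau:p+h\tau\nabla y\cdot\nabla z-N:\nabla^2z-fz\big).\tag{4}$$
Since $H^2(\Omega)\subset W^{1,4}(\Omega)$, this is a continuous linear functional of $\mathbf v$. It is also continuous and affine in $\mathbf T$.

**Problem 2.** Find $\mathbf u\in X$, with deflection $\xi$, such that
$$R_{\xi,\mathbf S(\mathbf u)}(\mathbf v-\mathbf u)\ge0\qquad\forall\,\mathbf v\in X.\tag{5}$$

This is the system [12, (16)–(17)], and we take it as the meaning of Problem 1. It gives the three relations (1) in the sense of distributions. The first follows by varying $p$. The second follows from $z=\xi+\varphi$ with $\varphi\ge0$, and the third from $z=\xi\pm\varphi(\xi-\psi)$ with $|\varphi|\le1$, where $\varphi\in C_c^\infty(\Omega)$.

A solution of Problem 2 will be called an *equilibrium*. We denote its deflection by $\xi$ and its membrane stress by $\sigma$.

## 3. The Two Energies and the Basic Identity

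The potential energy and the gap function are
$$\Pi(\mathbf v)=\tfrac12\|\mathbf S(\mathbf v)\|^2-\int fz,\qquad G(y,\tau)=\frac h2\int\tau\nabla y\cdot\nabla y.\tag{6}$$
The total complementary energy, with values in $(-\infty,+\infty]$, is
$$\Pi^*(y,\mathbf T)=\tfrac12\|\mathbf T\|^2+G(y,\tau)-\inf_X R_{y,\mathbf T}.\tag{7}$$
This is the functional [12, (72)], the last term being the conjugate external energy [12, (67)].

When $\psi\in H_0^2(\Omega)$, the set $X$ is a cone with vertex $(0,\psi)$. The infimum in (7) is then $R_{y,\mathbf T}(0,\psi)$ if the pair $(y,\mathbf T)$ is *statically admissible*, that is, if
$$\operatorname{div}\tau=0,\qquad-\operatorname{div}\operatorname{div}N-h\operatorname{div}(\tau\nabla y)\ge f,$$
the inequality being tested on nonnegative functions in $H_0^2(\Omega)$. Otherwise the infimum is $-\infty$. This recovers the semi-quadratic form of the dual functional in [12].

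**Lemma 1.** *For all $\mathbf v=(p,z)\in X$, $y\in H^2(\Omega)$ and $\mathbf T=(\tau,N)\in\mathcal S$,*
$$\Pi(\mathbf v)+\tfrac12\|\mathbf T\|^2+G(y,\tau)=\tfrac12\|\mathbf S(\mathbf v)-\mathbf T\|^2+G(z-y,\tau)+R_{y,\mathbf T}(\mathbf v).\tag{8}$$
*Consequently*
$$\Pi(\mathbf v)+\Pi^*(y,\mathbf T)\ge\tfrac12\|\mathbf S(\mathbf v)-\mathbf T\|^2+G(z-y,\tau),\tag{9}$$
*and every equilibrium $\mathbf u$ satisfies*
$$\Pi(\mathbf u)+\Pi^*(\xi,\mathbf S(\mathbf u))=0.\tag{10}$$

*Proof.* Expanding the two squares gives
$$\Pi(\mathbf v)+\tfrac12\|\mathbf T\|^2-\tfrac12\|\mathbf S(\mathbf v)-\mathbf T\|^2=\int\big(h\tau:p-N:\nabla^2z-fz\big)+G(z,\tau),$$
$$G(y,\tau)-G(z-y,\tau)=h\int\tau\nabla y\cdot\nabla z-G(z,\tau).$$
The sum of these equations is (8). Subtracting $\inf_XR_{y,\mathbf T}$ gives (9). By (5), an equilibrium $\mathbf u$ attains $\inf_X R_{\xi,\mathbf S(\mathbf u)}$. So (8) with $\mathbf v=\mathbf u$, $y=\xi$ and $\mathbf T=\mathbf S(\mathbf u)$ is (10). Q.E.D.

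## 4. The Primal Problem

**Problem 3 ($P$).** Minimize $\Pi$ over $X$.

The in-plane displacement ranges here over $[H_0^1(\Omega)]^2$. This is the space used in the proof in [12], although $[H_0^2(\Omega)]^2$ is printed in the statement of the problem there.

**Theorem 1.** *Problem $(P)$ has a solution, and each of its solutions is an equilibrium. If an equilibrium $\mathbf u$ satisfies*
$$G(z,\sigma)\ge0\qquad\forall z\in H_0^2(\Omega),\tag{11}$$
*then $\mathbf u$ is the unique solution of $(P)$.*

*Proof.* For some $c>0$,
$$\Pi(p,z)\ge c\,\big\|p+\tfrac12\nabla z\otimes\nabla z\big\|_{L^2}^2+c\,\|z\|_{H^2}^2-\|f\|_{L^2}\|z\|_{L^2}.$$
Thus, along a minimizing sequence $\mathbf v_n=(p_n,z_n)$, first $z_n$ is bounded in $H^2$ and then $p_n$ is bounded in $\mathcal L$. A subsequence converges weakly to some $\mathbf u\in X$. The embedding $H^2\subset W^{1,4}$ is compact, so $\nabla z_n\otimes\nabla z_n$ converges strongly in $\mathcal L$ and $\mathbf S(\mathbf v_n)\rightharpoonup\mathbf S(\mathbf u)$. By weak lower semicontinuity of the norm, $\mathbf u$ solves $(P)$.

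Differentiating (6) gives $\Pi'(\mathbf u)=R_{\xi,\mathbf S(\mathbf u)}$. Since $X$ is convex, every minimizer satisfies (5).

Now let $\mathbf u$ be any equilibrium. Put $(y,\mathbf T)=(\xi,\mathbf S(\mathbf u))$ in (9) and use (10):
$$\Pi(\mathbf v)-\Pi(\mathbf u)\ge\tfrac12\|\mathbf S(\mathbf v)-\mathbf S(\mathbf u)\|^2+G(z-\xi,\sigma)\qquad\forall\,\mathbf v\in X.\tag{12}$$
Under (11) the right side is positive for $\mathbf v\ne\mathbf u$, because $\mathbf S$ is injective. Q.E.D.

As in the proof in [12], uniqueness refers to the minimization problem. It follows that at most one equilibrium satisfies (11). We do not exclude further equilibria that violate (11).

## 5. The Dual Problems

Let $\mathbf u$ be any equilibrium. Putting $\mathbf v=\mathbf u$ in (9) and using (10), we obtain the counterpart of (12):
$$\Pi^*(y,\mathbf T)-\Pi^*(\xi,\mathbf S(\mathbf u))\ge\tfrac12\|\mathbf T-\mathbf S(\mathbf u)\|^2+G(\xi-y,\tau)\tag{13}$$
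for all $y\in H^2(\Omega)$ and $\mathbf T\in\mathcal S$.

**Problem 4 ($P^*$).** Given $y\in H^2(\Omega)$, maximize $-\Pi^*(y,\cdot)$ over $\mathcal S$.

**Theorem 2.** *For every $y\in H^2(\Omega)$, problem $(P^*)$ has exactly one solution. If $y$ is the deflection of an equilibrium $\mathbf u$, that solution is $\mathbf S(\mathbf u)$.*

*Proof.* By (7), $\Pi^*(y,\cdot)$ is $\frac12\|\cdot\|^2$ plus a supremum of continuous affine functions. It is therefore lower semicontinuous, coercive, and strictly convex where finite.

By the Riesz theorem there is $w\in H_0^2(\Omega)$ with $\int\nabla^2w:\nabla^2z=\int fz$ for all $z\in H_0^2(\Omega)$. Put $N_0=-\nabla^2w$. Then $R_{y,(0,N_0)}=0$, so $\Pi^*(y,\cdot)$ is finite at $(0,N_0)$. Hence it has exactly one minimizer. The second assertion is (13) with $y=\xi$. Q.E.D.

Call $\mathbf T=(\tau,N)$ *tensile* if $G(z,\tau)\ge0$ for all $z\in H^2(\Omega)$. This is the sign condition [12, (76)].

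**Problem 5 ($GP^*$).** Maximize $-\Pi^*$ over a given class $\mathcal A\subset H^2(\Omega)\times\mathcal S$.

**Theorem 3.** *Let $\mathbf u$ be any equilibrium. For every $y\in H^2(\Omega)$ and every tensile $\mathbf T$,*
$$-\Pi^*(y,\mathbf T)\le-\Pi^*(\xi,\mathbf S(\mathbf u))=\Pi(\mathbf u),$$
*with equality only if $\mathbf T=\mathbf S(\mathbf u)$.*

*In particular, suppose that all stresses in $\mathcal A$ are tensile and that $(\xi,\mathbf S(\mathbf u))\in\mathcal A$. Then this pair solves $(GP^*)$, every solution of $(GP^*)$ has stress $\mathbf S(\mathbf u)$, and*
$$\max_{\mathcal A}(-\Pi^*)=\min_X\Pi.$$

*Proof.* The last term of (13) is nonnegative for tensile $\mathbf T$. With (10), this gives every assertion except $\Pi(\mathbf u)=\min_X\Pi$. That equality follows from Theorem 1, since $\mathbf S(\mathbf u)$ is tensile when $(\xi,\mathbf S(\mathbf u))\in\mathcal A$. Q.E.D.

An equilibrium exists by Theorem 1. Hence the choice $\mathcal A=H^2(\Omega)\times\mathcal S$ gives Theorem 3 of [12] as printed. The optimal stress determines the displacement, since $\mathbf S$ is injective.

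## 6. The Sign Condition as a Constraint

Nothing in this section is needed for Theorems 1–3.

We first note that a stress is tensile exactly when $\tau$ is positive semidefinite a.e., and that it suffices to test with $z\in H_0^2(\Omega)$. Indeed, for $\varphi\in C_c^\infty(\Omega)$ and $e\in\mathbb R^2$, the values of $G(\cdot,\tau)$ at $k^{-1}\varphi\cos(ke\cdot x)$ and $k^{-1}\varphi\sin(ke\cdot x)$ add up to
$$\frac h2\int\big(\varphi^2\,\tau e\cdot e+k^{-2}\,\tau\nabla\varphi\cdot\nabla\varphi\big).$$
If these values are nonnegative, letting $k\to\infty$ gives $\tau e\cdot e\ge0$ a.e. The converse is clear. Thus (11) says that $\mathbf S(\mathbf u)$ is tensile.

Next take $\mathbf T=(-I,\,N_0+hyI)$, with $N_0$ as in the proof of Theorem 2. Then $R_{y,\mathbf T}=0$ on $X$, because $\int\operatorname{div}v=0$ and $\int\nabla y\cdot\nabla z=-\int y\Delta z$. This pair is statically admissible and not tensile. For $y=\sin kx_1$ the norm $\|\mathbf T\|$ stays bounded, so
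$$-\Pi^*(y,\mathbf T)=\frac h2\int|\nabla y|^2-\tfrac12\|\mathbf T\|^2\to+\infty\qquad(k\to\infty).$$
The sign condition therefore never holds for all statically admissible fields, and the unrestricted dual problem has no solution. The natural class for Theorem 3 is
$$\mathcal A_+=\{(y,\mathbf T)\mid y\in H^2(\Omega),\ \mathbf T\text{ tensile}\}.$$

The next proof adds a positive semidefinite wrinkling strain to $p$. This device comes from tension field theory; see [10], and [3, 6] for Föppl membranes.

**Theorem 4.** *On $\mathcal A_+$, problem $(GP^*)$ has a solution, and all its solutions have the same stress $\mathbf S_+$. The following are equivalent:*

(i) *some equilibrium has tensile stress;*

(ii) *$\mathbf S_+$ is the stress of an equilibrium;*

(iii) *$\max_{\mathcal A_+}(-\Pi^*)=\min_X\Pi$.*

*Proof.* The proofs of Lemma 1 and Theorems 1 and 3 used only that $X$ is a nonempty closed convex subset of $\mathcal L\times H^2_0(\Omega)$. They therefore apply to
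$$X_+=\overline{\mathcal P+\mathcal L_+}\times\mathcal K,$$
where $\mathcal L_+$ is the cone of positive semidefinite fields. Let $\Pi_+^*$ be the functional (7) for $X_+$.

The infimum of $\int\tau:q$ over $q\in\mathcal L_+$ is $0$ if $\tau\in\mathcal L_+$, and $-\infty$ otherwise. Hence $\Pi_+^*=\Pi^*$ on $\mathcal A_+$, and $\Pi_+^*=+\infty$ elsewhere.

Theorem 1 gives an equilibrium $\mathbf u_+$ for $X_+$. Let $\xi_+$ be its deflection and put $\mathbf S_+=\mathbf S(\mathbf u_+)$. By (10), $\Pi_+^*(\xi_+,\mathbf S_+)$ is finite, so $(\xi_+,\mathbf S_+)\in\mathcal A_+$. Theorem 3 for $X_+$ now gives the first assertion.

Return to $X$. By Theorem 3, (i) implies (iii). The equality case of Theorem 3, applied to a solution of $(P)$, shows that (iii) implies (ii). Finally, (ii) implies (i) because $\mathbf S_+$ is tensile. Q.E.D.

*Example.* These conditions can fail. Let $\Omega$ be the unit disc. Let $C$ be constant and isotropic, with modulus $E$ and Poisson ratio $0<\nu<\frac12$, and let $D=h^3C/12$. Choose a nonzero radial $\zeta\in C_c^\infty(\{|x|<\frac12\})$. By the Lax–Milgram theorem there is a unique $u\in[H_0^1(\Omega)]^2$ for which
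$$\sigma_0=C\big(\theta(u)+\tfrac12\nabla\zeta\otimes\nabla\zeta\big)$$
is divergence free. The field $u$ is smooth in $\Omega$ by elliptic regularity, and radial by uniqueness.

For $r=|x|>\frac12$, the radial Lamé equation and the boundary condition give $u=c(r-r^{-1})x/r$. The eigenvalues of $\sigma_0$ there are
$$\frac{Ec}{1-\nu^2}\big(1+\nu\pm(1-\nu)r^{-2}\big).$$
If $c=0$, then $\sigma_0$ is divergence free with compact support, so $\int\sigma_0=0$. This contradicts $\int\sigma_0=\frac12C\int\nabla\zeta\otimes\nabla\zeta\neq0$. Hence $c\ne0$, and the eigenvalues have opposite signs for $r$ slightly larger than $\frac12$.

For $t>0$, take any obstacle $\psi\le t\zeta$ and the smooth load
$$f=t\operatorname{div}\operatorname{div}(D\nabla^2\zeta)-t^3h\operatorname{div}(\sigma_0\nabla\zeta).$$
Then $\mathbf u_t=(t^2\theta(u),t\zeta)$ is an equilibrium with membrane stress $t^2\sigma_0$, which is not tensile. For small $t$,
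$$|G(w,t^2\sigma_0)|\le\tfrac12\int D\nabla^2w:\nabla^2w\qquad\forall w\in H_0^2(\Omega),$$
so (12) shows that $\mathbf u_t$ solves $(P)$. By Theorem 1, an equilibrium with tensile stress would have to equal $\mathbf u_t$. Thus none exists.

Consequently, on $\mathcal A_+$ the requirement in Theorem 3 that the equilibrium itself belong to the class cannot be removed.
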